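\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\hf}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\GR}{\mathrm{GR}}

\begin{document}
\title{Undecidability of Convergence to Equilibrium in\\ Numerical Argumentation Networks with Smooth Conjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a finite argumentation network with initial values, the Gabbay-Rodrigues Iteration Schema converges to a complete extension, provided that attacks are combined by the minimum. We ask whether one can tell when it converges if the minimum is replaced by a smooth conjunction, such as the product. We find that one cannot. For every t-norm that is twice continuously differentiable on the closed unit square, there is a single finite network on which convergence of the exact iteration from given rational initial values is undecidable. When the network is the input, the problem remains undecidable if all arguments start with the same value. Moreover, no algorithm separates the networks that converge from 99\% of all initial assignments from those that diverge from 99\% of them. The networks have no weights and no supports.
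\end{abstract}

\section{Orientation and Background}

\subsection{Orientation}

An iteration formula for an argumentation network has to do two things:
\begin{enumerate}
\item combine the attacks on an argument into one number; and
\item combine that number with the current value of the argument.
\end{enumerate}
Gabbay and Rodrigues \cite{GR} designed an averaging rule for the second task. With the minimum in charge of the first, they showed that the values converge on every finite network. The limit is the complete labelling obtained from the initial one by the down-admissible and up-complete constructions of Caminada and Pigozzi \cite{CP}. The outcome of the infinite process can therefore be predicted by a short finite calculation.

The minimum sees only the strongest attacker. The usual way to let attacks accumulate is the product, which underlies Gabbay's equations $Eq_{\rm inv}$ \cite{Gabbay}. The schema is defined in \cite{GR} for general conjunctions, and the product is named there as a subject for further study. One might expect the values to oscillate on some networks, and hope for a description of those networks. This leads to our question.

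\begin{quote}
Is there any finite procedure that predicts the outcome of the product schema, as the Caminada-Pigozzi construction does for the minimum?
\end{quote}

The answer is no, for the product and for every other t-norm that is twice continuously differentiable on $[0,1]^2$. With any of them, the schema on a finite network can simulate an arbitrary counter machine. The values converge to a stable extension if the machine halts, and have no limit otherwise (Theorem~\ref{th:main}). The initial values need no exact tuning. On a fixed network, an open box of them will do for each input. If the network may depend on the input, then every constant assignment will do, and so will a random assignment with high probability.

The idea is as follows. The longer an even cycle is pushed towards one of its stable labellings, the closer it gets, and the longer it takes to leave when the push stops. The cycle thus remembers a length of time. We arrange such cycles in a ring, around which lengths of time are passed, compared and rescaled. Each operation is inexact. However, the ring slows down geometrically, so the relative errors have a small sum.

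Section~\ref{sec:main} contains the construction and the proofs. Section~\ref{sec:disc} illustrates it, and Section~\ref{sec:comp} compares it with earlier work and extends it to a second iteration formula.

\subsection{Background}

An \emph{argumentation network} \cite{Dung} is a pair $\langle S,R\rangle$ with $S$ finite and $R\subseteq S\times S$. We write $Att(X)=\{Y\mid (Y,X)\in R\}$ for the attackers of $X$. A set $E\subseteq S$ is a \emph{stable extension} if it consists of exactly those arguments that have no attacker in $E$. We put $U=[0,1]$ and $x^+=\max\{0,x\}$. An empty maximum is $0$ and an empty minimum is $1$.

\medskip\noindent\emph{The iteration schema.}
A \emph{t-norm} is a commutative, associative, non-decreasing operation $*$ on $U$ with unit $1$. Its dual is $a\oplus b=1-(1-a)*(1-b)$. We call $*$ \emph{smooth} if it is twice continuously differentiable on the closed square $U^2$.

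\begin{definition}[\cite{GR}]
Let $V_0:S\to U$. If $Att(X)=\{Y_1,\dots,Y_r\}$, let
\[g_t(X)=(1-V_t(Y_1))*\dots*(1-V_t(Y_r)),\]
which is $1$ when $r=0$. The schema $\GR(*)$ is $V_{t+1}(X)=F(V_t(X),g_t(X))$, where
\[F(x,g)=(1-x)\min\{\hf,g\}+x\max\{\hf,g\}.\]
It \emph{converges from $V_0$} if $\lim_t V_t(X)$ exists for every $X$, and \emph{diverges} otherwise.
\end{definition}

\noindent\emph{Counter machines.}
A counter machine has finitely many states, among them distinct initial and halting states, and finitely many counters $n_1,n_2,\ldots\in\mathbb N$. Each of its finitely many transitions $\tau$ has a source state, a target state, one test of the form $n_j=0$ or $n_j>0$, and an increment $\iota_{\tau,j}\in\{-1,0,1\}$ for each counter. In a non-halting state, exactly one transition with that source passes its test, and it makes no counter negative. On input $n$, the machine starts with $n_1=n$ and the other counters at $0$. We use Minsky's theorem \cite{Minsky}: every recursively enumerable set $W\subseteq\mathbb N$ is the set of inputs on which some counter machine halts.

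\section{The Iteration Schema with a Smooth Conjunction}\label{sec:main}

Fix a smooth t-norm $*$. Constants, including those in $O(\cdot)$, may depend on $*$ and on the finite ring of cells built below. They never depend on the time, the initial values, the input $n$, or the parameters $w$, $d$ and $L$. ``Large'' means larger than such a constant. Time intervals are sets of integers, and ``on $[M+O(w),t]$'' means ``on $[M+cw,t]$ for some constant $c$''.

\subsection{Elementary estimates}

The following properties are read off from the definition of $F$.
\begin{itemize}
\item[(F1)] $F$ is continuous and non-decreasing in both variables, and $1-F(x,g)=F(1-x,1-g)$.
\item[(F2)] $x/2\le F(x,g)\le x/2+g$, and $F(x,g)>0$ if $g>0$.
\item[(F3)] $F(x,g)=x/2+(1-x)g$ for $g\le\hf$.
\end{itemize}
By (F1) and (F3), $F(x,g)=x$ holds exactly when $x=\phi(g)$, where $\phi(g)=2g/(1+2g)$ for $g\le\hf$ and $\phi(1-g)=1-\phi(g)$. The function $\phi$ is strictly increasing, $\phi(g)\le 2g$ on $U$, and $\phi(g)>g$ on $(0,\hf)$.

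By (F1) and (F2), both for $(u_t,v_t)=(V_t(X),g_t(X))$ and for $(u_t,v_t)=(1-V_t(X),1-g_t(X))$, we have
\begin{equation}\label{eq:relax}
u_t\le 2^{s-t}u_s+\sum_{r=s}^{t-1}2^{r+1-t}v_r\qquad(s\le t).
\end{equation}
In particular, if $g_t(X)$ tends to $0$ or to $1$, then so does $V_t(X)$.

\begin{lemma}\label{lem:tnorm}
The t-norm $*$ has no idempotent in $(0,1)$. There is a constant $K\ge1$ such that, for all numbers in $U$ and all $r$,
\begin{itemize}
\item[(S1)] $x*y\le Kxy$, and $x*y>0$ if $x,y>0$;
\item[(S2)] $x*(1-a)\ge x(1-Ka)$;
\item[(S3)] $|a+b-(a\oplus b)|\le Kab$;
\item[(S4)] $1-K\sum_i a_i\le(1-a_1)*\dots*(1-a_r)\le 2^{1-\sum_i a_i/K}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $u*u=u$ with $0<u<1$. For $y\ge u$, monotonicity gives $y*u=u$. Any $y\le u$ has the form $z*u$ by continuity, so $y*u=y$. Thus $y*u=\min\{y,u\}$, which is not differentiable at $y=u$, a contradiction. The $*$-powers of any $x<1$ decrease to an idempotent, and hence to $0$.

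Let $K_0\ge 1$ bound the absolute value of the mixed second derivative of $*$. Integrate that derivative over $[0,x]\times[0,y]$, $[0,x]\times[1-a,1]$ and $[1-a,1]\times[1-b,1]$. This gives the first part of (S1), (S2) and (S3) with constant $K_0$. The lower bound in (S4) follows from (S2) by induction.

Put $c=1/(2K_0)$. We have $x*(1-c)\ge x/2$, and every $y>0$ exceeds some power of $1-c$. This gives the rest of (S1).

If $a\le c$, then $a\oplus b\ge a+b/2$. So any numbers with sum at least $1$ have $\oplus$-sum at least $c$. Choose $j$ such that the $j$-th power of $1-c$ is at most $c$. From the $a_i$ we can greedily form $\lfloor\hf\sum_i a_i\rfloor$ disjoint groups, each with sum in $[1,2)$. Any $j$ groups together contribute a conjunct of at most $c$, and $x*c\le x/2$. So the lemma holds with $K=\max\{K_0,2j\}$.
\end{proof}

\subsection{Cells}

Put $e_0=\phi(\hf*\hf)>0$ and fix an integer $J$ with $4\cdot2^{-Je_0/K}<1/(8K)$.

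\begin{definition}
A \emph{cell of type $k\in\{1,2\}$} consists of a \emph{gate}, two \emph{hubs}, $k$ \emph{private spokes} for each hub, and $J$ \emph{shared spokes}. The gate attacks all spokes. Each hub attacks its own private spokes and all shared spokes. Every spoke attacks both hubs. Only the gate may be attacked from outside the cell. The first hub is the \emph{output}.
\end{definition}

Write $\gamma$ for the value of the gate, $1-\delta_1$ and $1-\delta_2$ for the values of the hubs, and $e_1,e_2,\dots$ for those of the spokes. The \emph{state} of the cell is the vector of all $\delta_i$ and $e_j$. With a prime denoting the next iteration,
\begin{equation}\label{eq:cell}
\delta_i'=F\Big(\delta_i,\bigoplus_{j\ge1} e_j\Big),\qquad
e_j'=\begin{cases}F(e_j,(1-\gamma)*\delta_i)&\text{private to hub $i$,}\\
F(e_j,(1-\gamma)*\delta_1*\delta_2)&\text{shared.}\end{cases}
\end{equation}
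For fixed $\gamma$, this map preserves the coordinatewise order on states. Define
\[\Delta=\delta_1+\delta_2,\qquad \Sigma=\sum_{j\ge1}e_j,\qquad m=\Delta+\sqrt{2/k}\,\Sigma,\qquad \beta=\hf+\sqrt{2k}.\]
For small $m$, (F3) and (S1)--(S3) give
\[\Delta'=\Delta/2+2\Sigma+O(m^2),\qquad \Sigma'=\Sigma/2+k\Delta+O(m^2+\gamma m).\]
Also, increasing $\gamma$ can only decrease $\Sigma'$. Together with (F2) this gives
\begin{equation}\label{eq:mass}
m'\ge m/2,\qquad (\beta-O(m+\gamma))\,m\le m'\le(\beta+O(m))\,m.
\end{equation}
With larger constants, these bounds hold for all states.

We shall only meet cells with $m>0$. The \emph{charge} of a cell is $q=(-\log_\beta m)^+$ and its \emph{rate} is $\lambda=\log_\beta2$. The rates of the two types, and their ratio, are
\[\lambda_1=1.067\ldots,\qquad\lambda_2=0.756\ldots,\qquad\mu=\lambda_1/\lambda_2=1.411\ldots\]

Given a \emph{precision} $w$, an argument is \emph{high} if its value is at least $1-2^{-w}$, and \emph{low} if its value is at most $2^{-w}$. A cell is high (low) if both its hubs are. A cell is \emph{blocked} if some attacker of its gate is high, and \emph{free} if all attackers of its gate are low.

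We first show that a cell with little charge, whose gate stays near $0$, quickly becomes low.

\begin{lemma}\label{lem:expire}
For every $m_0>0$ there is a constant $c$ with the following property. If $w\ge c$, $m(s)\ge m_0$, $t\ge s+cw$ and $\gamma\le3\cdot2^{-w}$ on $[s,t)$, then the cell is low at time $t$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} For $\gamma=0$, the only fixed states are $\mathbf0$ and $\mathbf1$.

In a fixed state $\delta_1=\delta_2=\delta$, the private spokes have value $\phi(\delta)$, and the shared ones have value $\phi(\delta*\delta)$. So it suffices to exclude $0<\delta<1$. If $0<\delta<\hf$, then $\delta\ge\phi(\phi(\delta))>\delta$, which is absurd. Suppose $\hf\le\delta<1$. There are at least two private spokes and $1-\phi(\delta)\le2(1-\delta)$. Hence $\phi(g)\le 2g$ and (S1) give $1-\delta\le8K(1-\delta)^2$, that is, $1-\delta\ge1/(8K)$. But the shared spokes have value at least $e_0$, so (S4) gives $1-\delta\le4\cdot2^{-Je_0/K}<1/(8K)$.

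\textbf{Step 2.} For $\gamma=0$, the orbit of every non-zero state tends to $\mathbf1$.

By (F2) and (S1), all coordinates are positive after three iterations. For some $\eps\in(0,\hf)$, the state then dominates the state $x_\eps$ whose shared spokes are $0$ and whose other coordinates are $\eps$. Since $F(\eps,\eps)\ge\eps$, the image of $x_\eps$ dominates $x_\eps$. So the orbit of $x_\eps$ increases to a non-zero fixed state, which must be $\mathbf 1$.

\textbf{Step 3.} Put $\kappa=1/(24K)$ and $z_0=\kappa^2/(4K)$, and let $z$ be the largest of the numbers $1-\delta_i$ and $\kappa(1-e_j)$. By (F1), (F2), (S1) and (S4),
\[1-\delta_i'\le z/2+K(z/\kappa)^2,\qquad \kappa(1-e_j')\le z/2+\kappa K(\gamma+2z).\]
So $z\le z_0$ and $\gamma\le3\cdot2^{-w}$ imply $z'\le\frac34z+\frac18 2^{-w}$. For large $w$, the region $z\le z_0$ is therefore invariant, and $z\le2^{-w}$ holds from $O(w)$ iterations after it is entered.

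By Step 2, each state with $m\ge m_0$ reaches the open region $z<z_0$ in finitely many iterations when $\gamma=0$. By continuity, the same number of iterations works for nearby states and all sufficiently small gate values. The set $m\ge m_0$ is compact, so for large $w$ the region is entered within a bounded time.
\end{proof}

The next lemma is all that we need to know about cells. A free cell gains charge at rate $\lambda$. A blocked cell loses charge at rate $1$, and stays high until the charge has almost run out.

\begin{lemma}\label{lem:cell}
There is a constant $c$ such that the following hold for large $w$ and all times $s\le t$, where $\ell=t-s$.
\begin{itemize}
\item[(a)] In one iteration the charge grows by at most $\lambda$. If it is at least $w$, it falls by at most $1+1/w$. A cell with $q\ge1.5w$ is high, and a low cell has $q\le2$.
\item[(b)] If the cell is blocked on $[s,t)$, then $q(t)\le(q(s)-(1-1/w)\ell)^++cw$. If in addition $(1-1/w)\ell\ge q(s)+cw$, then it is low at time $t$.
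\item[(c)] If the cell is free on $[s,t)$, then $q(t)\ge q(s)+(\lambda-1/w)\ell-cw$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:mass}, $\delta_i\le m$ and $\beta^{1.5}>2$. Put $s_1=s+\lceil w\rceil$. By \eqref{eq:mass}, the charge changes by $O(w)$ on $[s,s_1]$, so in (b) and (c) we may assume $t\ge s_1$.

(b) By \eqref{eq:relax}, $\gamma\le3\cdot2^{-w}$ on $[s_1,t]$. Using \eqref{eq:mass}, fix $m_0>0$ such that $m'\ge1.5m$ whenever $m,\gamma\le m_0$. From $s_1$ until $t$, the cell passes through the following stages, some possibly empty. While $q\ge w$, the charge falls by at least $1-1/w$ per iteration, by \eqref{eq:mass}. Once $q<w$, we reach $m\ge m_0$ within $O(w)$ iterations. After $O(w)$ more, the cell is low and remains so, by Lemma~\ref{lem:expire}. By (a), the charge is $O(w)$ at all times after the first stage. Both claims follow.

(c) By (S4) and \eqref{eq:relax}, $1-\gamma=O(\eta^2)$ on $[s_1,t]$, where $\eta=2^{-w/2}$. Then (F2) and (S4) give
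\[\Sigma'\le\Sigma/2+O(\eta^2)\Delta,\qquad\Delta'\le\Delta/2+2K\Sigma,\]
where the first bound also uses (S1). So each iteration multiplies $\Sigma+\eta\Delta$ by at most $\hf+O(\eta)$. Hence $m(t)\le O(1/\eta)\,(\hf+O(\eta))^{t-s_1}m(s_1)$. Now take logarithms.
\end{proof}

\subsection{Rings}

We say that a cell $B'$ \emph{inhibits} a cell $B$ if the output of $B'$ attacks the gate of $B$. We write $q_B$ and $\lambda_B$ for the charge and the rate of $B$.

\begin{definition}
A \emph{ring} consists of $p\ge4$ \emph{layers} of cells, indexed modulo $p$, and a \emph{halting cell} $H$ of type 1 that belongs to no layer. Layer $i$ has one \emph{clock} $C_i$ and some \emph{data cells}. One data cell $A$ of layer $0$ is the \emph{guard}. Each cell $B$ of layer $i$ comes with a set $P(B)$ of data cells of layer $i-1$, where $P(C_i)=\varnothing$. The attacks between cells are as follows.
\begin{enumerate}
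\item A cell $B$ of layer $i$ is inhibited by the cells in $P(B)$, by all clocks other than $C_{i-1}$ and $C_i$, and by $H$.
\item $H$ is inhibited by $A$ and by all clocks other than $C_0$ and $C_1$.
\end{enumerate}
Each gate may also have one \emph{external attacker}, whose sequence of values does not depend on the ring.
\end{definition}

\begin{definition}
A ring is in an \emph{$i$-configuration of size $d$} at time $t_0$ if $q_{C_i}(t_0)=d$ and, at that time,
\begin{itemize}
\item[(R1)] the cells of layer $i$ have charge at most $1.5d$;
\item[(R2)] the data cells of layer $i-1$ have charge at most $0.8d$;
\item[(R3)] all other cells have charge at most $3\sqrt d$;
\end{itemize}
and moreover
\begin{itemize}
\item[(R4)] every external attacker has value at most $2^{\sqrt d-t/2}$ at time $t_0+t$, for all $t\ge0$.
\end{itemize}
A $0$-configuration is \emph{guarded} if $q_A\ge1.3d$, and a $1$-configuration is guarded if $q_A\ge d/5$. For other $i$, all $i$-configurations count as guarded.
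\end{definition}

For a configuration of size $d$ we use the precision $w=\sqrt d$. Over intervals of length $O(d)$, the terms $\ell/w$ in Lemma~\ref{lem:cell} are then $O(w)$. Part (a) of that lemma has this consequence:
\begin{itemize}
\item[$(\dagger)$] If a cell has charge $M\le2d$ and $0\le\ell\le M-4w$, then $\ell$ iterations later it has charge at least $M-\ell-2w\ge 2w$ and is high.
\end{itemize}
Below, (a), (b) and (c) refer to Lemma~\ref{lem:cell}.

\begin{lemma}\label{lem:phase}
Suppose that at time $0$ the ring is in a guarded $i$-configuration of large size $d$. Then at some time $\theta=d+O(w)$ it is in an $(i+1)$-configuration, which is guarded if $i=0$. At that time all cells outside layers $i$ and $i+1$ are low, and every $B$ in layer $i+1$ satisfies
\begin{equation}\label{eq:phase}
q_B(\theta)=\lambda_B\,(d-M_B)^++O(w),\qquad\text{where }M_B=\max_{B'\in P(B)}q_{B'}(0).
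\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be the first time $t\ge0$ at which $q_{C_i}<2w$, or $H$ is not blocked, or $t\ge2d$. By (a), $C_i$ is high on $[0,\theta]$. The cell $H$ is inhibited by $C_i$ if $i\notin\{0,1\}$, and otherwise by $A$, which then starts with charge at least $d/5$. So $(\dagger)$ gives $\theta\ge d/6$.

\textbf{Step 1: the clocks.} On $[0,\theta)$, the cell $H$ is blocked, and $C_i$ blocks all layers other than $i$ and $i+1$. By (b), (R3) and (R4), the following are low on $[O(w),\theta]$: the cell $H$, the clocks other than $C_i$ and $C_{i+1}$, and the external attackers. So $C_{i+1}$ is free on $[O(w),\theta]$, and by (c) it is high on $[O(w),\theta]$. It therefore blocks layer $i$ on such an interval. By (a) and (b), every $B'$ in layer $i$ satisfies
\begin{equation}\label{eq:drain}
q_{B'}(\theta)\le(q_{B'}(0)-\theta)^++O(w),\qquad B'\text{ is low on }[q_{B'}(0)+O(w),\theta].
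\end{equation}

\textbf{Step 2: the value of $\theta$.} As $C_i$ is high at time $\theta$, \eqref{eq:drain} gives $\theta\le d+O(w)<2d$. Also, $H$ is still blocked at time $\theta$. It is blocked by $C_i$ if $i\notin\{0,1\}$, by $C_2$ if $i=1$, and by $A$ if $i=0$, using $(\dagger)$. So $q_{C_i}(\theta)<2w$, and $(\dagger)$ gives $\theta\ge d-4w$.

\textbf{Step 3: layer $i+1$.} Let $B$ be in this layer. By Step 1 and \eqref{eq:drain}, $B$ is free on $[M_B+O(w),\theta]$. So (c) gives the lower bound in \eqref{eq:phase}, which is trivial if that interval is empty. Put $t_1=\min\{\theta,\lfloor M_B-4w\rfloor^+\}$. By $(\dagger)$, $B$ is blocked on $[0,t_1)$, so $q_B(t_1)=O(w)$ by (R3) and (b). Applying (a) on $[t_1,\theta]$ gives the upper bound.

\textbf{Step 4: the new configuration.} By \eqref{eq:phase}, the new size is
\[d'=\lambda_{C_{i+1}}d+O(w)\in[0.75d,\,1.07d].\]
Cells of layer $i+1$ have charge at most $\mu d'+O(w)\le1.5d'$, which is (R1). By \eqref{eq:drain}, cells of layer $i$ have charge at most $0.5d+O(w)\le0.8d'$, which is (R2). The cells outside these two layers started with charge at most $0.8d$ and were blocked on $[0,\theta)$. So they are low and have charge at most $2$. Since also $q_{C_i}(\theta)<2w\le3\sqrt{d'}$, we have (R3). Condition (R4) persists because $\theta\ge2w$. Finally, if $i=0$, then $(\dagger)$ gives $q_A(\theta)\ge0.3d-O(w)\ge d'/5$.
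\end{proof}

If the guard runs out early, the ring comes to rest.

\begin{lemma}\label{lem:halt}
Suppose that at time $0$ the ring is in a $0$-configuration of large size $d$ with $d/4\le q_A(0)\le3d/4$. Then every value in the ring converges to $0$ or $1$. The output of $H$ tends to $1$ and all other outputs tend to $0$.
\end{lemma}

\begin{proof}
Put $M=q_A(0)$ and $t^*=\lfloor M+d/10\rfloor$. By $(\dagger)$, $C_0$ is high on $[0,t^*]$ and $A$ is high on $[0,M-4w]$. So the clocks other than $C_0$ and $C_1$ are blocked on $[0,t^*]$ and low on $[O(w),t^*]$. Likewise $H$ is low on $[O(w),M-4w]$. The external attackers are low from time $4w$ on.

Hence $C_1$ is free on $[O(w),M-4w]$, and by (c) it ends this interval with charge at least $d/6$. By (c) and $(\dagger)$, it is high on $[O(w),t^*]$ and blocks $A$ there. By (a) and (b), $A$ is low on $[M+O(w),t^*]$. So $H$ is free on that interval, and by (c) it is high at time $t^*$.

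We claim that $H$ is free and high at every time $t\ge t^*$. Suppose $t>t^*$ and the claim holds on $[t^*,t)$. Then the cells that inhibit $H$ have stayed blocked up to time $t$, because $H$ inhibits them. The condition in (b) that made them low at time $t^*$ still holds for the longer interval, so $H$ is free at time $t$. Similarly, $H$ has stayed free up to time $t$, so (c) shows that it is high at time $t$. This proves the claim.

By (c), $q_H\to\infty$. So the hubs of $H$ tend to $1$ and its spokes tend to $0$. At every precision, each other cell is then eventually blocked for ever, and by (b) its hubs tend to $0$. By \eqref{eq:relax}, its gate tends to $0$, its spokes tend to $1$, and the gate of $H$ tends to $1$.
\end{proof}

\subsection{Running a counter machine}

In an $i$-configuration of size $d$, the \emph{reading} of a data cell $B$ of layer $i$ is $\rho_B=\min\{1,q_B/d\}$. Dividing \eqref{eq:phase} by the new size $d'$, we obtain for $B$ in layer $i+1$
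\begin{equation}\label{eq:read}
\frac{q_B}{d'}=\omega_B\Big(1-\max_{B'\in P(B)}\rho_{B'}\Big)+O(d^{-1/2}),\qquad\omega_B=\frac{\lambda_B}{\lambda_{C_{i+1}}}.
\end{equation}
A clock of type 1 lets us choose $\omega_B\in\{1,\mu^{-1}\}$, and a clock of type 2 lets us choose $\omega_B\in\{1,\mu\}$.

Ignore the error term for the moment. Two consecutive layers, with clocks of the same suitable type, can perform any of the following operations on readings.
\begin{itemize}
\item \emph{A maximum.} One cell takes $1-\max$, and a cell of the second layer complements it. Copying a reading is a special case.
\item \emph{A minimum.} The first layer complements each reading, and one cell of the second takes $1-\max$. The constant $1$ is a special case.
\item \emph{The maps $f_\omega(x)=\min\{1,\omega x\}$ and $\bar f_\omega(x)=1-f_\omega(1-x)$, for $\omega\in\{\mu^{-1},1,\mu\}$.} Use two cells in series, with factors $(1,\omega)$ and $(\omega,1)$ respectively.
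\end{itemize}
All other readings can be copied alongside. So any map composed of these operations is computed by a sequence of layers. We need the two maps $h=f_\mu\circ(\bar f_\mu)^5$ and $\bar h=\bar f_\mu\circ(f_\mu)^5$. Since $5<\mu^5<6$,
\begin{equation}\label{eq:h}
\begin{aligned}
h&=0\text{ on }[0,0.8],& h&=1\text{ on }[0.99,1],\\
\bar h&=0\text{ on }[0,0.01],\qquad& \bar h&=1\text{ on }[0.2,1].
\end{aligned}
\end{equation}

Now fix a counter machine. The \emph{code} of a state and counter values $(n_j)$ is the vector $(b,x,y)$ in which $b_\sigma$ is $1$ for the current state $\sigma$ and $0$ for the other states, and
\[x_j=\mu^{-n_j},\qquad y_j=1-\mu^{-n_j}.\]
A vector with entries in $U$ is \emph{$\eps$-close} to this code if each $b_\sigma$ is within $\eps$ of its correct value, and each $x_j$ and $y_j$ is within $\eps\mu^{-n_j}$ of its correct value.

For a transition $\tau$ with source $\sigma$, put $a_\tau=\min\{h(b_\sigma),h(x_j)\}$ if its test is $n_j=0$, and $a_\tau=\min\{h(b_\sigma),\bar h(y_j)\}$ if its test is $n_j>0$. Write $\omega(\tau,j)=\mu^{-\iota_{\tau,j}}$. Define $\Phi(b,x,y)=(b',x',y')$ and a number $r=r(b,x,y)$ by
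\begin{align*}
b'_\sigma&=\max\{a_\tau\mid\tau\text{ has target }\sigma\},\\
x'_j&=\max_\tau\min\{a_\tau,f_{\omega(\tau,j)}(x_j)\},\qquad
y'_j=\max_\tau\min\{a_\tau,\bar f_{\omega(\tau,j)}(y_j)\},\\
r&=\max\big(\{\mu^{-3}\}\cup\{a_\tau\mid\text{the target of $\tau$ is not halting}\}\big).
\end{align*}

\begin{lemma}\label{lem:step}
Let $(b,x,y)$ be $\eps$-close to a code with a non-halting state, where $\eps\le0.01$. Then $\Phi(b,x,y)$ is $\eps$-close to the code after one step of the machine. Moreover, $r=\mu^{-3}$ if that step enters the halting state, and $r=1$ otherwise.
\end{lemma}

\begin{proof}
By \eqref{eq:h} and $\mu^{-1}<0.71$, we have $a_\tau=1$ for the transition that the machine takes, and $a_\tau=0$ for the others. So $b'$ is exact and $r$ is as stated. For the transition taken, $f_\omega$ and $\bar f_\omega$ with $\omega=\omega(\tau,j)$ send the correct $x_j$ and $y_j$ to their correct successors. They are $\omega$-Lipschitz, and the permitted error is also multiplied by $\omega$.
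\end{proof}

The \emph{ring of the machine} is built as follows. The data cells of layer $0$ are the guard $A$ and one cell for each coordinate of $(b,x,y)$. The next layers compute $\Phi$ and $r$. They are followed by pairs of copying layers with clocks of type 1. The last pair, layers $p-1$ and $p\equiv0$, has clocks of type 2. It copies the value of $\Phi$ into the cells for $(b,x,y)$, and applies $f_\mu$ to $r$ with $A$ as the second cell. Since $\lambda_1>1$, we can insert enough copying layers to have
\begin{equation}\label{eq:grow}
\lambda_{C_0}\lambda_{C_1}\cdots\lambda_{C_{p-1}}\ge5.
\end{equation}

Given an input $n$, we assign a number $v_B$ to every cell. For the cells holding $(b,x,y)$, it is the corresponding entry of the initial code. We put $v_A=1.4$, $v_{C_0}=1$, and $v_B=0$ for all cells outside layer $0$.

\begin{proposition}\label{prop:sim}
For every constant $c$ there is a constant $d_1$ such that the following holds for all $n$. Suppose that the ring of the machine is at some time in a $0$-configuration of size $d\ge4^nd_1$, with $|q_B-v_Bd|\le c\sqrt d$ for all $B$ in layer $0$.
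\begin{enumerate}
\item If the machine halts on $n$, the values converge as in Lemma~\ref{lem:halt}.
\item Otherwise the output of $C_0$ has no limit, and the output of $H$ does not tend to $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
From a guarded $0$-configuration of large size $D$ with readings $\rho=(b,x,y)$, Lemma~\ref{lem:phase} can be applied $p$ times. Indeed, the intermediate configurations are guarded and their sizes are within a constant factor of $D$. Call this a \emph{round}. By \eqref{eq:grow}, it ends in a $0$-configuration of size $D'\ge4D$. Each layer computes a $\mu$-Lipschitz map in the maximum norm. So by \eqref{eq:read}, the new readings and the charge of the guard satisfy
\begin{equation}\label{eq:round}
\rho'=\Phi(\rho)+O(D^{-1/2}),\qquad q_A/D'=\mu\,r(\rho)+O(D^{-1/2}).
\end{equation}

The initial configuration is guarded, and its readings are $\eps_0$-close to the initial code, where $\eps_0=c\mu^nd^{-1/2}$. Suppose that after $\nu$ rounds we have a guarded $0$-configuration of size at least $4^\nu d$. Suppose also that its readings are $\eps_\nu$-close to the code after $\nu$ steps, that $\eps_\nu\le0.01$, and that the machine has not halted. After the next step all counters are at most $n+\nu+1$. By Lemma~\ref{lem:step} and \eqref{eq:round}, the next readings are $\eps_{\nu+1}$-close to the next code, where
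\[\eps_{\nu+1}=\eps_\nu+O\big(\mu^{n+\nu+1}\,2^{-\nu}d^{-1/2}\big).\]
Since $\mu<2$ and $d\ge4^nd_1$, all $\eps_\nu$ are $O(d_1^{-1/2})$, uniformly in $n$ and $\nu$. So they are at most $0.01$ if $d_1$ is large.

If the step does not halt, then $q_A/D'=\mu+O(d^{-1/2})\ge1.3$, and the induction continues. If it halts, then $q_A/D'=\mu^{-2}+O(d^{-1/2})\in[\frac14,\frac34]$, and Lemma~\ref{lem:halt} applies.

If the machine never halts, there are infinitely many rounds. In each of them, $C_0$ is high in the $0$-configuration, while $C_0$ and $H$ are low in the $2$-configuration.
\end{proof}

\subsection{Initial values and the main theorem}

The starting configuration of Proposition~\ref{prop:sim} can be written into the initial values. The network can also produce it by itself, with the help of the following acyclic device.

\begin{definition}
A \emph{timer of length $L$} has arguments $X$, $Y_1,\dots,Y_{2^L}$, $Z$ and $I$. The only attacks on them are $X\to Y_j\to Z$, for all $j$, and $Z\to I$.
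\end{definition}

\begin{lemma}\label{lem:timer}
In a timer of length $L$, the values of $X,Y_j,Z,I$ tend to $1,0,1,0$ respectively, and $V_t(I)=O((t+1)^3\,2^{L-t})$. If $w$ is large and the mean of the $V_1(Y_j)$ is at least $\frac18$, then $I$ is high on $[2w,L-w/2]$.
\end{lemma}

\begin{proof}
By \eqref{eq:relax} and (S4) we obtain in turn
\[1-V_t(X)\le2^{-t},\quad V_t(Y_j)\le(2t+1)2^{-t},\quad 1-V_t(Z)=O((t+1)^2\,2^{L-t}),\]
and then the bound on $V_t(I)$.

For $1\le t\le L-w/2$, (F2) gives $\sum_jV_t(Y_j)\ge2^{L-2-t}\ge2^{w/2-2}$. So $g_t(Z)\le2^{-2w}$ by (S4). In this range, \eqref{eq:relax} gives $V_t(Z)\le2^{1-t}+2^{1-2w}$, and then $1-V_t(I)\le4t\,2^{-t}+2^{2-2w}$. This is at most $2^{-w}$ when $t\ge2w$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:main}
Let $*$ be a smooth t-norm, let $W\subseteq\mathbb N$ be recursively enumerable, and let $\eps>0$. There are finite networks $\mathcal N_n=\langle S_n,R_n\rangle$ and sets $\Omega_n\subseteq U^{S_n}$ such that, for every $n\in\mathbb N$ and every $V_0\in\Omega_n$,
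\begin{itemize}
\item if $n\in W$, then $\GR(*)$ converges from $V_0$ to the characteristic function of a stable extension of $\mathcal N_n$;
\item if $n\notin W$, then $\GR(*)$ diverges from $V_0$.
\end{itemize}
They can be chosen in either of the following two ways.
\begin{enumerate}
\item $\mathcal N_n$ does not depend on $n$, and $\Omega_n$ is a non-empty open box with rational corners computable from $n$.
\item $\mathcal N_n$ is computable from $n$, and $\Omega_n$ contains all constant assignments and has Lebesgue measure at least $1-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the ring of a counter machine that halts exactly on $W$. Let $d=4^{n+n_0}$, where $n_0$ is a sufficiently large fixed integer, and let $w=\sqrt d$. For each cell choose an integer $L_B\ge0$ within distance $1$ of $v_Bd/\lambda_B$, with $L_B=0$ outside layer $0$. This can be done computably in $n$, because $\lambda_1$ and $\lambda_2$ are computable reals. Note that $L_B\le1.5d$.

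\textbf{Case 1.} The network is the ring, with no external attackers. Let $\Omega_n$ be the box in which every gate has a value in $(0,1)$ and every coordinate of the state of each cell $B$ lies in $(2^{-L_B-1},2^{-L_B})$. Then $q_B(0)=v_Bd+O(1)$ for all $B$. So the ring starts in a $0$-configuration of size $d+O(1)$ to which Proposition~\ref{prop:sim} applies.

\textbf{Case 2.} For each cell $B$, add a timer of length $2d-L_B$ whose argument $I$ is the external attacker of the gate of $B$. Let $\Omega_n$ consist of those $V_0$ for which, at time $1$, every output has value at most $1-2^{-w}$, and the $Y_j$ of every timer have mean at least $\frac18$.

By (F1) and (F2), $\frac14\le F(a,1-a)\le\frac34$ for all $a\in U$. If $V_0$ is the constant $a$, then at time $1$ each $Y_j$ has value $F(a,1-a)$ and each output has at most that value. So $V_0\in\Omega_n$.

Also by (F1) and (F2), $V_0\in\Omega_n$ whenever every output starts at most at $1-2^{1-w}$ and the $Y_j$ of every timer start with mean at least $\frac14$. For a uniformly random $V_0$, the first condition fails with probability $O(2^{-w})$. The second fails with probability $O(2^{-d/2})$, by Chebyshev's inequality. So $\Omega_n$ has measure at least $1-\eps$ if $n_0$ is large enough.

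Let $V_0\in\Omega_n$ and $t_0=2d-w/2$. All charges are $O(w)$ at time $1$, and hence at time $2w$. By Lemma~\ref{lem:timer}, each cell $B$ is blocked on $[2w,t_0-L_B]$, and so it is low on $[O(w),t_0-L_B]$. In particular, the cells outside layer $0$ are low on $[O(w),t_0]$. A cell $B$ of layer $0$ is inhibited only by such cells, and its external attacker is low on $[2d-L_B+2w,t_0]$. So $B$ is free on that interval. Lemma~\ref{lem:cell}(a) and (c) now give
\[q_B(t_0)=\lambda_BL_B+O(w)=v_Bd+O(w).\]
Thus (R1)--(R3) hold at time $t_0$, with size $\tilde d=d+O(w)$. At time $t_0+t$, the external attackers have value
\[O\big((2d+t+1)^3\,2^{w/2-t}\big)\le2^{\sqrt{\tilde d}-t/2},\]
which is (R4). None of the constants depends on $n_0$, so Proposition~\ref{prop:sim} applies once $n_0$ is large enough.

In both cases the iteration diverges if $n\notin W$. If $n\in W$, it converges to an assignment with values in $\{0,1\}$. By continuity this assignment is a fixed point. So an argument has value $1$ exactly when all its attackers have value $0$, and we have a stable extension.
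\end{proof}

\begin{corollary}\label{cor:main}
Let $*$ be a smooth t-norm, for instance the product, and fix $a\in U$.
\begin{enumerate}
\item There is a finite network on which it is undecidable whether $\GR(*)$ converges from given rational initial values.
\item Given a network in which all arguments start at $a$, it is undecidable whether $\GR(*)$ converges. It is also undecidable whether the value of a given argument tends to $1$.
\item No algorithm separates the networks on which $\GR(*)$ converges from a set of assignments of measure at least $0.99$ from those on which it diverges from such a set.
\item There is no computable function $f$ such that, whenever $\GR(*)$ converges on $\langle S,R\rangle$ from the constant $a$, all values are within $\frac14$ of their limits from iteration $f(|S|)$ on.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $W$ undecidable and $\eps=0.01$. Items 1--3 follow at once, with the output of $H$ as the given argument. For item 4, use the networks of Case 2 and let $n\in W$. The output of $C_0$ tends to $0$, but it is high at the end of each round. So the machine would halt within $f(|S_n|)$ steps, and $W$ would be decidable.
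\end{proof}

\section{Discussion and Worked Examples}\label{sec:disc}

The construction shows where the minimum and the product part ways. Suppose that an argument has two attackers of value $1-\eps$. Their combined effect is $\eps$ under the minimum, but $O(\eps^2)$ under a smooth t-norm. This is what makes a discharged cell fall into a stable labelling in Lemma~\ref{lem:expire}. Under the minimum, a cell with non-crisp values and its gate at $0$ tends to the undecided labelling, so it never becomes low.

\begin{example}
For the product, the shared spokes can be dropped. They were needed only to exclude fixed states with $\hf\le\delta<1$. Put $u=1-\delta$. Two private spokes give $u\le\phi(\phi(u)^2)$, that is,
\[\frac{u}{1-u}\le\frac{8u^2}{(1+2u)^2}.\]
This amounts to $12u^2-4u+1\le0$, which has no real solution. So for the product, cells of five and seven arguments suffice.
\end{example}

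\begin{example}
The Frank t-norms \cite{KMP}
\[x*_sy=\log_s\Big(1+\frac{(s^x-1)(s^y-1)}{s-1}\Big),\qquad0<s<1,\]
are smooth, and they tend uniformly to the minimum as $s\to0$. Hence an arbitrarily small smoothing of the minimum turns a schema that always converges into one whose convergence is undecidable.
\end{example}

The divergence in Theorem~\ref{th:main} is not caused by a lack of solutions. The limit described in Lemmas~\ref{lem:halt} and~\ref{lem:timer} is a stable extension whether or not the machine halts. What cannot be decided is whether the iteration finds it.

We should also be clear about the scope of the result. It concerns the exact iteration. It tolerates changes in the initial values, but not rounding to a fixed precision at every step, which would leave only finitely many assignments. The simulation is exponentially slow, and the timers of Case 2 are very large.

\section{Comparisons with other work}\label{sec:comp}

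The closest work is \cite{GR}. For general conjunctions, it describes the initial stage, in which illegal crisp values become undecided. Its convergence theorem is for the minimum, and that version underlies the solvers GRIS and EqArgSolver \cite{Rodrigues}. The product equations are studied in \cite{Gabbay,GRprob}.

For gradual semantics of weighted graphs with attacks and supports, Mossakowski and Neuhaus \cite{MN} and Potyka \cite{Potyka} give sufficient conditions for convergence and examples of divergence. Alfano \emph{et al.}\ \cite{Alfano} have recently refined such conditions using strongly connected components, initial strengths and the signs of cycles. We know of no earlier undecidability result for the convergence of a numerical argumentation semantics on finite networks. For the iterations treated here, Corollary~\ref{cor:main} shows that no decidable condition can be both necessary and sufficient. Arisaka \cite{Arisaka} simulates counter machines in a different formalism, in which acts of persuasion change the set of visible arguments.

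Our proof also covers plain averaging,
\begin{equation}\label{eq:avg}
V_{t+1}(X)=\hf V_t(X)+\hf g_t(X).
\end{equation}
For the minimum, this is the rule of da Costa Pereira \emph{et al.}\ \cite{Pereira} with all arguments fully trusted. For the product, it is the Euler scheme with step $\hf$ for the continuous form of DF-QuAD \cite{Potyka}, on graphs with no supports and all weights equal to $1$.

\begin{proposition}
For every smooth t-norm, Theorem~\ref{th:main} and Corollary~\ref{cor:main} hold with \eqref{eq:avg} in place of $\GR(*)$.
\end{proposition}

\begin{proof}
The function $F(x,g)=(x+g)/2$ satisfies (F1) and (F2), and has the same fixed points with $x,g\in\{0,1\}$. Apart from these facts, we used the form of $F$ only in \eqref{eq:mass} and in Steps 1 and 2 of Lemma~\ref{lem:expire}.

Give a cell of type $k$ now $4k$ private spokes per hub, and put $m=\Delta+\Sigma/\sqrt{2k}$. With the same error terms as before, $\Delta'=\Delta/2+\Sigma$ and $\Sigma'=\Sigma/2+2k\Delta$. So \eqref{eq:mass} holds with the same $\beta$.

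In Lemma~\ref{lem:expire}, $\phi$ is now the identity, and we still have $\phi(g)\le2g$ and $F(\eps,\eps)\ge\eps$. Only the case $0<\delta<\hf$ needs a new argument. There $\delta\ge\delta\oplus\delta>\delta$, because $*$ has no idempotent in $(0,1)$.
\end{proof}

Several ideas in the construction come from other fields. Finite recurrent networks with piecewise linear units and chosen weights are Turing complete \cite{SS}; see \cite{BCW} for a recent refinement. Kilian and Siegelmann \cite{KS} obtained universality for sigmoidal units through their alarm clock machines, which also encode data in timing and slow down exponentially. Representing a counter by an exponentially small time lag, handled by clocks of two rates, is familiar from hybrid automata \cite{HKPV}. Our clocks form a cycle with geometrically growing dwelling times, as in the competition model of May and Leonard \cite{ML}. What had to be shown here is that a prescribed update rule realises these mechanisms with summable errors, when nothing can be chosen but an unweighted attack relation.

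\section{Conclusions and Future Research}

With the minimum, the limit of the Gabbay-Rodrigues Iteration Schema has a simple combinatorial description. With any t-norm that is twice continuously differentiable on the closed square, even the existence of the limit is undecidable. This is so on one fixed network with varying initial values, and on varying networks with constant or random initial values.

Three questions remain. First, our constant start relies on timers of unbounded in-degree. Is convergence from a constant start still undecidable for the product when every argument has at most two attackers? Second, does undecidability hold for every strict t-norm, without smoothness? Third, our cells store information arbitrarily close to the values $0$ and $1$. What happens when weights keep all values away from these extremes?

\end{document}
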